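\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Additive Price of Opportunity Fairness\\ in Randomly Colored Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many resources are lost to \emph{opportunity fairness} when the agents of a matroid allocation problem join $C\ge3$ groups independently, with probabilities $p_1,\dots,p_C$. Castera et al.\ showed that, for fixed $C$ and matroids of linear rank, the lost fraction vanishes when no group is dominant, that is, when $\max_c p_c\le 1/(C-1)$. We determine how far this result can be improved. We construct arbitrarily large bipartite matching markets that lose $(\frac1{2\pi}-o(1))C^2$ resources with high probability as $C\to\infty$, for every distribution without a dominant group. The order is optimal: for every such distribution and every matroid, the expected loss is at most $800\,C^2$, whatever the size of the market. For equally likely groups the constant is optimal too, so the worst-case expected loss is $(\frac1{2\pi}+o(1))C^2$. Since a dominant group can cause a linear loss, the threshold $1/(C-1)$ separates bounded from linear worst-case loss. All results concern fractional allocations.
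\end{abstract}

\section{Introduction}

A planner who assigns jobs, housing or funding often has to respect both feasibility constraints and a rule on how protected groups share the outcome. Such a rule can leave resources unused. The planner then needs to know how many are lost, and whether this number grows with the market.

Castera, Garrido-Lucero, Loiseau, Mauras, Molina and Perchet \cite{castera} study this trade-off when the feasible sets of agents form a matroid, as in bipartite matching. They call an allocation \textbf{opportunity fair} if all $C$ groups obtain the same fraction of what they could obtain alone. They measure its cost by the Price of Fairness (PoF) \cite{bft,ckkk}, the ratio of the optimum to the fair optimum, and show that its worst-case value is $C-1$. One of their main results concerns the \emph{semi-random} model, where the matroid is arbitrary and each agent joins group $c$ independently with probability $p_c$. If $\max_c p_c\le 1/(C-1)$, the number of groups is fixed and the rank is linear in the number of agents $|E|$, then the PoF tends to $1$ in probability \cite[Corollary 4.9]{castera}.

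In absolute terms, this bounds the loss by $o(|E|)$. The proof approximates each rank within $\sqrt{|E|\log|E|}$. Group sizes do fluctuate by about $\sqrt{|E|}$, so one might expect the true loss to be of that order. We therefore study the \textbf{additive price of fairness}
\[
\Delta:=(\text{size of a largest allocation})-(\text{size of a largest opportunity fair allocation}).
\]
As in \cite{castera}, allocations may be fractional.

\medskip\noindent\textbf{Contributions.} We work in the semi-random model with $C\ge 3$, and call a group dominant if its probability exceeds $1/(C-1)$.
\begin{enumerate}
\item \emph{Lower bound:} We construct matching markets of any sufficiently large rank in which $\Delta\ge(\frac1{2\pi}-o(1))C^2$ with high probability as $C\to\infty$. The same market works for all distributions without a dominant group (Theorem~\ref{thm:lower}).
\item \emph{Bounded loss:} Without a dominant group, every matroid satisfies $\E\Delta\le800\,C^2$ (Theorem~\ref{thm:upper}). This includes the boundary case $\max_cp_c=1/(C-1)$ and needs no large-market assumption. For rank $N\gg C^2$ it gives $\PoF=1+O(C^2/N)$ in probability, and the lower bound attains this rate when $C$ is large and $N\ge2C^4$ (Corollary~\ref{cor:rate}).
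\item \emph{Sharp constant:} For equally likely groups, our construction is asymptotically the worst among all matroids: the supremum of $\E\Delta$ is $(\frac1{2\pi}+o(1))C^2$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

The hypotheses behind the bounded loss matter. With a dominant group the loss can be linear in the rank. Under proportional fairness or equitability it can grow like the square root of the rank, even with equally likely groups (Proposition~\ref{prop:limits}). The qualitative conclusion is that \emph{when groups are random and none is dominant, the worst-case cost of opportunity fairness is governed by the number of groups, and does not grow with the market.} Appendix~\ref{app:related} discusses related work and the origin of our tools.

\section{Model}

\subsection{Randomly Colored Matroids}

Let $E$ be the ground set of a finite matroid with rank function $r$ and rank $N:=r(E)\ge1$. Fix a probability vector $p=(p_1,\dots,p_C)$ with positive entries. Each agent independently receives color $c$ with probability $p_c$, and $E_c$ is the set of agents of color $c$. For $\Lambda\subseteq[C]$ let $E_\Lambda:=\bigcup_{c\in\Lambda}E_c$, and write
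\[
r_c:=r(E_c),\qquad r(\Lambda):=r(E_\Lambda),\qquad S_\Lambda:=\sum_{c\in\Lambda}r_c,\qquad S:=S_{[C]}\ge N .
\]
Whenever a set $\Lambda$ is under consideration, we abbreviate
\[
\lambda:=|\Lambda|,\qquad s:=\sum_{c\in\Lambda}p_c,\qquad t:=1-s .
\]
An \emph{$x$-sample} of a set keeps each element independently with probability $x$. Let $R(x)$ be the expected rank of an $x$-sample of $E$. It is a polynomial with $R(0)=0$ and $R(1)=N$. As for every monotone submodular function, this expectation is nondecreasing and concave on $[0,1]$ \cite{ccpv}. Logarithms are natural, and $x^+:=\max(x,0)$.

\subsection{The Additive Price of Fairness}

A fractional allocation is a convex combination of the vectors $(|I\cap E_c|)_{c\in[C]}$ with $I$ independent. By \cite[Proposition 3.2]{castera}, these allocations form the polymatroid
\[
M=\Bigl\{x\in\mathbb R_+^C:\ \sum\nolimits_{c\in\Lambda}x_c\le r(\Lambda)\text{ for all }\Lambda\subseteq[C]\Bigr\}.
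\]

\begin{definition}
An allocation $x\in M$ is \textbf{opportunity fair} if it is a multiple of $(r_1,\dots,r_C)$. The \textbf{additive price of fairness} $\Delta$ is $N$ minus the largest value of $\sum_cx_c$ over such allocations, so that $\PoF=N/(N-\Delta)$. The \textbf{worst-case loss} $L(p)$ is the supremum of $\E\Delta$ over all finite matroids.
\end{definition}

For two groups, $\Delta$ is always zero \cite[Corollary 4.2]{castera}. We assume $C\ge3$ and put $q:=1/(C-1)$. Thus $p$ has \textbf{no dominant group} if $\max_cp_c\le q$. In that case,
\begin{equation}\label{eq:nodom}
\sum_{c\in[C]}(q-p_c)=q\ \text{ with nonnegative terms},\qquad\text{and}\qquad(\lambda-1)q\le s\le\lambda q\ \text{ for every }\Lambda .
\end{equation}

\begin{example*}
For $m\ge k$, the \textbf{pool market} $\mathcal P(n,m,k)$ has $n$ \emph{private} agents, each compatible with one resource of their own, and $m$ \emph{pool} agents, all compatible with the same $k$ further resources. Its matroid is both a transversal and a partition matroid, of rank $n+k$. Write $n_\Lambda$ and $m_\Lambda$ for the numbers of private and pool agents with a color in $\Lambda$, and $n_c,m_c$ for a single color. Then $r(\Lambda)=n_\Lambda+\min(m_\Lambda,k)$.
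\end{example*}

\section{A Decomposition of the Loss}\label{sec:decomp}

A multiple $\gamma(r_1,\dots,r_C)$ with $\gamma\ge0$ is feasible exactly when $\gamma S_\Lambda\le r(\Lambda)$ for all $\Lambda$. This gives the additive form of \cite[Corollary 3.3]{castera}:
\begin{equation}\label{eq:Delta}
\Delta=\max_{\Lambda:\,S_\Lambda>0}\Bigl(N-\frac{S}{S_\Lambda}r(\Lambda)\Bigr)=\max_{\Lambda:\,S_\Lambda>0}\frac S{S_\Lambda}W_\Lambda,
\qquad W_\Lambda:=\frac NS S_\Lambda-r(\Lambda).
\end{equation}
We have $W_{[C]}=0$ and $W_{\{c\}}\le0$. Only sets with $2\le\lambda\le C-1$ can therefore cause a loss, and we call them \textbf{coalitions}.

The quantity $D_\Lambda:=S_\Lambda-r(\Lambda)$ measures competition among the groups of $\Lambda$. Let $D:=D_{[C]}=S-N$ and $\tau:=D/S\in[0,1)$. Since $W_\Lambda=(1-\tau)S_\Lambda-r(\Lambda)$ and $(1-\tau)D=\tau N$, we obtain
\begin{equation}\label{eq:split}
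W_\Lambda=(1-\tau)\,(D_\Lambda-sD)+\tau\,\bigl(sN-r(\Lambda)\bigr).
\end{equation}
The first term is positive when $\Lambda$ bears more than its share of the competition. The second is positive when $\Lambda$ cannot reach its share of the optimum. The next proposition controls the first term without any reference to the size of the matroid.

\begin{proposition}\label{prop:competition}
Suppose that $p$ has no dominant group. For every matroid, every coalition $\Lambda$ and every $x\ge0$,
\[
\P\bigl(D_\Lambda-sD\ge\lambda x\bigr)\le e^{-x/10}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
Both $D_\Lambda$ and $D-D_\Lambda$ are monotone functions of the color classes, with increments at most one. Their exponential moments can be bounded by their expectations at slightly perturbed probabilities. A perturbation of relative size about $1/(4\lambda)$ preserves the required comparison of expectations. The full proof is in Appendix~\ref{app:competition}.
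\end{proof}

For the second term, fix a basis $B$ before coloring. For $J\subseteq E\setminus B$ and $K\subseteq B$, let
\[
h(J,K):=r\bigl(J\cup(B\setminus K)\bigr)-|B\setminus K|.
\]
This counts the agents of $J$ who can be served if the agents of $K$ give up their places. In $J$, it is the rank function of the contraction by $B\setminus K$. In $K$, it is the rank function of the dual of the restriction to $J\cup B$.

Let $H(u,v)$ be the mean of $h$ when $J$ is a $u$-sample of $E\setminus B$ and $K$ is an independent $v$-sample of $B$. Then $H$ vanishes on the axes, and is nondecreasing and concave in each argument. Hence
\begin{equation}\label{eq:H}
H(au,a'v)\ge aa'H(u,v)\qquad\text{for }a,a'\in[0,1].
\end{equation}
Put $b_\Lambda:=|B\cap E_\Lambda|$ and $h_\Lambda:=h(E_\Lambda\setminus B,B\setminus E_\Lambda)$, with $b_c,h_c$ for singletons. Then
\begin{equation}\label{eq:basis}
r(\Lambda)=b_\Lambda+h_\Lambda,\qquad D=\sum_{c\in[C]}h_c,\qquad \E h_\Lambda=H(s,t)=R(s)-sN .
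\end{equation}

\section{Bounding the Additive Price of Fairness}

\subsection{Lower Bound}

We use a pool market in which each group could just fit into the pool on its own. Its entitlement then follows every fluctuation in its number of pool agents, although the pool can serve only about one in $C$ of them.

\begin{theorem}\label{thm:lower}
Fix $0<v<1/(2\pi)$, and let $m=\lceil vC^2(C-1)\rceil$, $k=\lceil vC^2+C^{7/4}\rceil$ and $n\ge C^4$. If $p$ has no dominant group, then in $\mathcal P(n,m,k)$,
\[
\P(\Delta\ge k)\longrightarrow1\qquad\text{as }C\to\infty,
\]
uniformly in $n$ and $p$. Consequently $L(p)\ge(\frac1{2\pi}-o(1))C^2$, uniformly over such $p$.
\end{theorem}

The event $\Delta\ge k$ says that no fair allocation serves more than $n$ agents. The loss is then at least the entire capacity of the pool.

\begin{proof}[Proof sketch]
Consider the groups that have more pool agents than expected. Their total excess is about $C\sqrt{k/(2\pi)}$. When it exceeds $k$, their constraint in \eqref{eq:Delta} gives $\Delta\ge k$. This happens up to $k\approx C^2/(2\pi)$. See Appendix~\ref{app:lower}.
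\end{proof}

\subsection{Upper Bound for Arbitrary Matroids}

No matroid, however large, gives a higher order of loss.

\begin{theorem}\label{thm:upper}
If $C\ge3$ and $p$ has no dominant group, then $L(p)\le800\,C^2$.
\end{theorem}

\begin{proof}[Proof sketch]
Proposition~\ref{prop:competition} and a union bound control the first term of \eqref{eq:split}. In the second, $sN-b_\Lambda$ fluctuates on the scale $\sqrt N$. However, it is multiplied by $\tau\le D/N$, and it is offset by $h_\Lambda$, which is essentially at least $tD/(8C)$. Maximizing the resulting quadratic in $D$ removes the dependence on $N$. See Appendix~\ref{app:upper}.
\end{proof}

The event $\PoF>1+\varepsilon$ is the event $\Delta>\varepsilon N/(1+\varepsilon)$. Markov's inequality and the two theorems give the following rate of convergence.

\begin{corollary}\label{cor:rate}
Suppose that $p$ has no dominant group. For every matroid of rank $N$ and every $\varepsilon>0$,
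\[
\P(\PoF>1+\varepsilon)\le800\Bigl(1+\frac1\varepsilon\Bigr)\frac{C^2}N .
\]
Conversely, for fixed $0<v<1/(2\pi)$ and any $N\ge2C^4$, some matching market of rank $N$ has $\PoF\ge1+vC^2/N$ with probability tending to $1$ as $C\to\infty$.
\end{corollary}

In particular, $\PoF\to1$ in probability whenever $N/C^2\to\infty$ and no group is dominant. The number of groups may grow, and the rank may be arbitrarily small compared with the number of agents.

\subsection{The Sharp Constant for Equally Likely Groups}

\begin{theorem}\label{thm:sharp}
As $C\to\infty$,
\[
L\Bigl(\frac1C,\dots,\frac1C\Bigr)=\Bigl(\frac1{2\pi}+o(1)\Bigr)C^2 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $g=\E D/C$. Every coalition has a reserve $h_\Lambda$ of essentially at least $tg$. The same parameter bounds the noise: when $g$ is large, the relevant fluctuation of each group is asymptotically dominated, in convex order, by a Gaussian of variance $g$. A fraction $s$ of the groups then accumulates an excess of at most about $C\sqrt{2stg/\pi}$. Finally,
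\[
\frac1s\Bigl(C\sqrt{2stg/\pi}-tg\Bigr)\le\frac{C^2}{2\pi}\qquad\text{for all }s\text{ and }g.
\]
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Dominant Groups and Other Fairness Notions}

\emph{Proportional fairness} requires $x$ to be a multiple of $(|E_c|)_c$, and \emph{equitability} requires equal coordinates. Their additive prices are defined in the same way as $\Delta$.

\begin{proposition}\label{prop:limits}
Fix $C\ge3$ and $p$.
\begin{enumerate}
\item[(a)] If $p$ has a dominant group, there are pool markets of rank $N\to\infty$ with $\E\Delta=\Omega(N)$.
\item[(b)] If $p$ is uniform, the expected additive prices of proportional fairness and of equitability in $\mathcal P(n,n,1)$ are $\Omega(\sqrt n)$.
\end{enumerate}
\end{proposition}

Part (a) is essentially the extremal example behind \cite[Theorem 4.8]{castera}; both parts are verified in Appendix~\ref{app:limits}. With Theorem~\ref{thm:upper}, part (a) shows that \textbf{$L(p)$ is finite if and only if $p$ has no dominant group}.

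\section{Conclusions and Limitations}

For randomly assigned groups with none dominant, the $o(|E|)$ loss of \cite{castera} can be improved to $O(C^2)$ in expectation, and cannot be improved below $(\frac1{2\pi}-o(1))C^2$. We prove that the constant $1/(2\pi)$ is optimal only for equally likely groups, and leave open whether another distribution without a dominant group has a larger one. We have not optimized the constant $800$. The upper bounds concern fractional, unweighted allocations, and they rely on colors being independent of the matroid.

\appendix

\section{Further Related Works}\label{app:related}

\noindent\textbf{The price of fairness:} The multiplicative price originates in \cite{bft,ckkk}, and tight worst-case bounds for general utility sets are studied in \cite{cao}. Opportunity fairness adapts the bargaining solution of Kalai and Smorodinsky \cite{ks}. The closest work is \cite{castera}, from which we take the model, the polymatroid description and the threshold $1/(C-1)$. Combining a contested block with an uncontested one is also their idea. In their semi-random examples both blocks have linear size and the loss comes from the mean ranks. In Theorem~\ref{thm:lower} it comes from fluctuations around the means.

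\medskip\noindent\textbf{Fair matroid allocation:} Chierichetti et al.\ \cite{chier} give algorithms for matroid and matching problems with group constraints. Garc\'ia-Soriano and Bonchi \cite{gsb} study max-min fair lotteries over individuals. Those works concern computation, rather than the loss under random groups.

\medskip\noindent\textbf{Tools:} Alon et al.\ \cite{alon} proved that monotone Lipschitz functions of independent bits have dimension-free upper tails relative to their mean at a slightly larger sampling rate. Lemma~\ref{lem:tilt} is a two-sided, multi-label variant of their inequality, which we prove by a coupling in the spirit of \cite{holley}. The function $h$ is the linking function of a matroid and a basis \cite{schrijver}. Lemma~\ref{lem:poisson} is a direct application of a theorem of Daly \cite{daly}. The Harris and Efron--Stein inequalities can be found in \cite{blm}.

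\section{Missing Proofs}

\subsection{A technical lemma}

Let $f$ be a function on $\{0,1,\dots,\ell\}^E$, where the label $0$ means that an element is absent. Call $f$ \emph{unit-monotone} if replacing a $0$ by any other label increases $f$ by an amount in $[0,1]$. For a product law $u$, let $u_{e,j}$ be the probability that $e$ has label $j$.

\begin{lemma}\label{lem:tilt}
Let $f$ be unit-monotone, let $u,u'$ be product laws, and let $\theta>0$.
\begin{enumerate}
\item[(a)] If $u'_{e,j}\ge\min\{1,e^\theta u_{e,j}\}$ for all $e$ and $j\ge1$, then $\E_ue^{\theta f}\le\exp(\theta\,\E_{u'}f)$.
\item[(b)] If $u'_{e,j}\le\max\{e^{-\theta}u_{e,j},\,1-e^\theta(1-u_{e,j})\}$ for all $e$ and $j\ge1$, then $\E_ue^{-\theta f}\le\exp(-\theta\,\E_{u'}f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|\eta|\le\theta$, let $\omega$ have the law $\P_\eta$ whose density with respect to $u$ is proportional to $e^{\eta f}$. Changing one coordinate changes $f$ by at most $1$. Given all other coordinates, any event about $\omega_e$ therefore has probability within a factor $e^{\pm\theta}$ of its probability under $u$. Order $E$. By averaging, the same holds given only the earlier coordinates. Let $a_{e,j}$ be this conditional probability of $\omega_e=j$.

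In case (a), $a_{e,j}\le u'_{e,j}$ for $j\ge1$. Generate the coordinates in order. Draw $\omega'_e$ from $u'$; if it equals $j\ge1$, put $\omega_e=j$ with probability $a_{e,j}/u'_{e,j}$; in all remaining cases put $\omega_e=0$. Then $\omega\sim\P_\eta$, $\omega'\sim u'$ and $f(\omega)\le f(\omega')$. Thus $\E_\eta f\le\E_{u'}f$.

In case (b), the bounds for the events $\omega_e=j$ and $\omega_e\ne j$ give $a_{e,j}\ge u'_{e,j}$ for $j\ge1$. Now draw $\omega_e$ first, and obtain $\omega'_e$ by keeping a label $j\ge1$ with probability $u'_{e,j}/a_{e,j}$ and erasing it otherwise. The law of $\omega'_e$ given the past is always $u'_e$, so $\omega'\sim u'$. Thus $\E_\eta f\ge\E_{u'}f$.

Finally, integrate $\frac{d}{d\eta}\log\E_ue^{\eta f}=\E_\eta f$ over $[0,\theta]$ for (a), and over $[-\theta,0]$ for (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:competition}}\label{app:competition}

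For disjoint sets, let $\Phi(X_1,\dots,X_\ell):=\sum_jr(X_j)-r(\bigcup_jX_j)$. Give label $j$ to the elements of $X_j$ and label $0$ to all others. By submodularity, $\Phi$ is unit-monotone. If each label $j\ge1$ has probability $u_j$, its mean is $\sum_jR(u_j)-R(\sum_ju_j)$. We have
\[
D_\Lambda=\Phi\bigl((E_c)_{c\in\Lambda}\bigr),\qquad D':=D-D_\Lambda=\Phi\bigl(E_\Lambda,(E_c)_{c\notin\Lambda}\bigr),\qquad D_\Lambda-sD=tD_\Lambda-sD' .
\]

\noindent\textbf{1. Exponential moments.} Put $\varepsilon:=1/(4\lambda+1)$, $\theta:=\log(1+\varepsilon)$ and $\kappa:=\varepsilon st$. Note that $e^{\theta t}\le1+\varepsilon t$, that $e^{\theta s}\le1+\varepsilon s$, and that $s+\kappa\le1-2\kappa$.

Apply Lemma~\ref{lem:tilt}(a) to $D_\Lambda$ with exponent $\theta t$ and new probabilities $(1+\varepsilon t)p_c$ for $c\in\Lambda$. Apply Lemma~\ref{lem:tilt}(b) to $D'$ with exponent $\theta s$, new probabilities $(1-\varepsilon s)p_c$ for $c\notin\Lambda$, and new probability $s-\kappa=1-(1+\varepsilon s)t$ for the class $E_\Lambda$. We get $\E e^{\theta tD_\Lambda}\le e^{\theta tA}$ and $\E e^{-\theta sD'}\le e^{-\theta sA'}$, where
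\begin{align*}
A&:=\sum_{c\in\Lambda}R\bigl((1+\varepsilon t)p_c\bigr)-R(s+\kappa),\\
A'&:=R(s-\kappa)+\sum_{c\notin\Lambda}R\bigl((1-\varepsilon s)p_c\bigr)-R(1-2\kappa).
\end{align*}
We show next that $tA\le sA'$. The Cauchy--Schwarz inequality then gives $\E e^{\theta(D_\Lambda-sD)/2}\le1$. Since $\theta\ge1/(4\lambda+2)\ge1/(5\lambda)$, Markov's inequality proves the proposition.

\medskip\noindent\textbf{2. Comparison of the means.} Both $A$ and $A'$ are linear in $R$, and both vanish for the function $x\mapsto x$. Moreover,
\[
R(x)=R'(1)\,x+\int_0^1\min(x,a)\,(-R''(a))\,da,\qquad -R''\ge0 .
\]
It is therefore enough to prove $tA\le sA'$ with $R(x)$ replaced by $\min(x,a)$.

If $a\ge s+\kappa$, then $A=0$, while $A'\ge0$ by subadditivity. Suppose that $a<s+\kappa$, so that also $a<1-2\kappa$. Using $a\ge ap_c/q$, we find
\[
A\le\min\{(\lambda-1)a,\ s+\kappa-a\},\qquad A'\ge\min\{s-\kappa-a,\,0\}+t\min\{1-\varepsilon,\ a/q\}.
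\]
We apply \eqref{eq:nodom} in two cases.
\begin{itemize}
\item If $a\le(1-\varepsilon)q$, then $s-\kappa\ge(1-\varepsilon)s\ge a$, because $s\ge q$. Hence $sA'\ge sta/q\ge t(\lambda-1)a\ge tA$.
\item If $a>(1-\varepsilon)q$, then $a>4\varepsilon\lambda q\ge4\varepsilon s$, so $A\le s(1-3\varepsilon)$. Also $A'\ge-2\kappa+t(1-\varepsilon)\ge t(1-3\varepsilon)$. Again $tA\le sA'$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $C$ large enough that $m\ge k$. All estimates below are uniform in $p$ and in $n\ge C^4$.

\medskip\noindent\textbf{1. Every group fits into the pool.} The variable $m_c$ is binomial with mean $p_cm\le vC^2+1$. By Chebyshev's inequality,
\[
\P(\exists c:\ m_c>k)\le\frac{\sum_c\Var m_c}{(C^{7/4}-1)^2}\le\frac m{(C^{7/4}-1)^2}=o(1).
\]

\noindent\textbf{2. The total excess.} Let $\Lambda:=\{c:m_c>p_cm\}$ and $T:=m_\Lambda-sm=\sum_c(m_c-p_cm)^+$. By \eqref{eq:nodom}, at most $\sqrt C$ colors have $p_c<(1-C^{-1/2})q$. For each of the others, $\Var m_c=(1+o(1))vC^2$. The central limit theorem, together with the bounded second moments of the standardized variables, gives
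\[
\E(m_c-p_cm)^+=(1+o(1))\,C\sqrt{v/(2\pi)}
\]
for these colors. Recoloring one agent changes $T$ by at most $1$, so the Efron--Stein inequality gives $\Var T\le m=o(C^4)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:T}
T\ge\bigl(\sqrt{v/(2\pi)}-o(1)\bigr)C^2 .
\end{equation}

\noindent\textbf{3. The loss.} On these events, $S=n+m$, $S_\Lambda=n_\Lambda+m_\Lambda>0$ and $r(\Lambda)\le n_\Lambda+k$. By \eqref{eq:Delta}, $\Delta\ge k$ holds as soon as $(n+m)(n_\Lambda+k)\le n(n_\Lambda+m_\Lambda)$. This inequality is equivalent to
\begin{equation}\label{eq:goal}
T-m\Bigl(\frac{n_\Lambda}n-s\Bigr)\ge k\Bigl(1+\frac mn\Bigr).
\end{equation}
The set $\Lambda$ depends only on the colors of the pool agents. Given these colors, $n_\Lambda$ is binomial with parameters $n$ and $s$. The subtracted term thus has mean zero and variance at most $m^2/(4n)=O(C^2)$, so it is $o(C^2)$ with probability $1-o(1)$. The right-hand side is $(v+o(1))C^2$. Since $v<\sqrt{v/(2\pi)}$, the bound \eqref{eq:T} implies \eqref{eq:goal} with probability $1-o(1)$.

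It follows that $L(p)\ge(v-o(1))C^2$. Letting $v$ increase to $1/(2\pi)$ proves the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\textbf{1. Competition provides a reserve.} For a coalition $\Lambda$, let $G_\Lambda:=tD/(8C)-h_\Lambda$. The function $h$ is unit-monotone in the membership indicators of $J$ and $K$. Since $2p_c\le2q\le1$, Lemma~\ref{lem:tilt} with $\theta=\log2$ gives
\[
\E\,2^{h_c}\le2^{H(2q,1)},\qquad \E\,2^{-h_\Lambda}\le2^{-H(s/2,\,t/2)} .
\]
By $s\ge q$ and \eqref{eq:H}, we have $H(s/2,t/2)\ge\frac t8H(2q,1)$. As $D/C$ is the average of the $h_c$, two applications of Jensen's inequality give
\[
\E\,2^{tD/(8C)}\le\bigl(\E\,2^{D/C}\bigr)^{t/8}\le2^{\frac t8H(2q,1)} .
\]
By Cauchy--Schwarz, $\E\,2^{G_\Lambda/2}\le1$. Since $\lambda\ge2$, we obtain $\P(G_\Lambda\ge\lambda x)\le2^{-x}\le e^{-x/10}$ for $x\ge0$.

Let $V$ be the maximum, over all coalitions, of $\max\{0,\,D_\Lambda-sD,\,G_\Lambda\}/\lambda$. Proposition~\ref{prop:competition} and a union bound give $\P(V>x)\le2^{C+1}e^{-x/10}$. Therefore
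\[
\E V\le10\bigl(1+(C+1)\log2\bigr)\le13\,C .
\]

\noindent\textbf{2. Fluctuations of the basis.} Let $\chi^2:=\sum_c(b_c-p_cN)^2/(p_cN)$, whose mean is $C-1$. Put
\[
\beta_\Lambda:=sN-b_\Lambda=\sum_c\bigl(s-\one[c\in\Lambda]\bigr)(b_c-p_cN).
\]
Cauchy--Schwarz gives $\beta_\Lambda^2\le stN\chi^2$. By \eqref{eq:basis}, $sN-r(\Lambda)=G_\Lambda+\beta_\Lambda-tD/(8C)$. Substitute this into \eqref{eq:split}, use $\tau\le D/N$, and maximize over $D$:
\begin{equation}\label{eq:Wbound}
W_\Lambda\le\lambda V+\frac DN\Bigl(\beta_\Lambda-\frac{tD}{8C}\Bigr)^+\le\lambda V+\frac{2C\beta_\Lambda^2}{tN}\le\lambda V+2Cs\chi^2\le\lambda(V+3\chi^2).
\end{equation}
The last step uses $s\le\lambda/(C-1)$ and $C\ge3$.

\medskip\noindent\textbf{3. The factor $S/S_\Lambda$.} Let $\rho:=R(q)$, so that $\rho\ge qN\ge N/C$. Lemma~\ref{lem:tilt}(a) and concavity give $\E\,2^{r_c}\le2^{R(2q)}\le2^{2\rho}$. Hence $\P(r_c>3\rho)\le2^{-\rho}$.

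By \eqref{eq:nodom}, all colors but at most one have $p_c\ge q/2$. For these, Lemma~\ref{lem:tilt}(b) gives $\E\,2^{-r_c}\le2^{-R(q/4)}\le2^{-\rho/4}$. Hence $\P(r_c<\rho/8)\le2^{-\rho/8}$.

Outside an event of probability at most $2C\,2^{-\rho/8}$, every coalition therefore satisfies
\[
\frac S{S_\Lambda}\le\frac{3C\rho}{(\lambda-1)\rho/8}\le\frac{48\,C}\lambda,
\]
and then $\Delta\le48\,C(V+3\chi^2)$ by \eqref{eq:Delta} and \eqref{eq:Wbound}. On the exceptional event we use $\Delta\le N\le C\rho$. Since $\rho\,2^{-\rho/8}\le8/(e\log2)<5$,
\[
\E\Delta\le48\,C\cdot16\,C+2C^2\rho\,2^{-\rho/8}\le800\,C^2 .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, take an arbitrary matroid for each $C$ and color it uniformly. We must show that $\limsup\E\Delta/C^2\le1/(2\pi)$, and we may pass to subsequences. Since $\Delta\le N$, we may assume $N\ge C^2/7$. Put
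\[
\mu:=N/C\ge C/7,\qquad g:=\E h_1,\qquad \bar r:=\E r_1=g+\mu,\qquad \tau_0:=g/\bar r .
\]
Define the centered variables
\[
y_c:=h_c-\tau_0r_c=(1-\tau_0)(h_c-g)-\tau_0(b_c-\mu).
\]
Each $y_c$ is the same function of $E_c$. For $x\in\mathbb R^C$, write $x_\Lambda:=\sum_{c\in\Lambda}x_c$ and let $\|x\|$ be the Euclidean norm. Let $Z$ be a standard Gaussian, with density $\varphi$. We first prove four lemmas.

\begin{lemma}\label{lem:decor}
Under uniform coloring, every $f:2^E\to\mathbb R$ satisfies $\Var\sum_cf(E_c)\le2C\Var f(E_1)$.
\end{lemma}

\begin{proof}
Let $\zeta_{e,c}$ be the indicator of $e\in E_c$, normalized to mean $0$ and variance $1$. For $c\ne d$ we have $\E\zeta_{e,c}\zeta_{e,d}=-1/(C-1)$. Expand $f(E_c)=\sum_{A\subseteq E}\hat f(A)\prod_{e\in A}\zeta_{e,c}$. Different agents are independent, so
\[
\operatorname{Cov}\bigl(f(E_c),f(E_d)\bigr)=\sum_{A\ne\emptyset}\hat f(A)^2\Bigl(\frac{-1}{C-1}\Bigr)^{|A|}\le\frac{\Var f(E_1)}{C-1}.
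\]
Sum over the $C(C-1)$ ordered pairs and add the $C$ variances.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $Y$ be the rank of an $x$-sample of a matroid, and let $Y'$ be Poisson with the same mean. Then $\E\psi(Y)\le\E\psi(Y')$ for every convex $\psi$.
\end{lemma}

\begin{proof}
Assume $\E Y>0$. By \cite[Theorem 2.2]{daly}, the conclusion holds for any nonnegative integer variable whose size-biased version is stochastically at most $Y+1$. This condition means that $\E[Yf(Y)]\le\E Y\cdot\E f(Y+1)$ for all nondecreasing $f$.

To check it, let $X$ be the sample and order the ground set. Let $I_e$ indicate that $e$ is not spanned by the earlier elements of $X$. Then $Y=\sum_e\one[e\in X]I_e$. Each $I_e$ is nonincreasing in $X$ and does not depend on whether $e\in X$. Adding $e$ raises the rank by at most one, so
\[
\E[Yf(Y)]\le\sum_ex\,\E[I_ef(Y+1)]\le\sum_ex\,\E I_e\cdot\E f(Y+1)=\E Y\cdot\E f(Y+1).
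\]
The second step is Harris' inequality.
\end{proof}

\begin{lemma}\label{lem:gauss}
We have $\E y_1^2\le6g$. If $g\to\infty$, then $\limsup\E\psi(y_1/\sqrt g)\le\E\psi(Z)$ for every convex $\psi$ of at most quadratic growth.
\end{lemma}

\begin{proof}
Let $K:=B\setminus E_1$, which is a $(1-1/C)$-sample of $B$ and determines $b_1$. The function $\bar h(K):=\E[h_1\mid K]$ is an average of matroid rank functions of $K$. Its increments $\partial_i\bar h:=\bar h(K\cup\{i\})-\bar h(K\setminus\{i\})$ therefore lie in $[0,1]$, and submodularity gives $\sum_{i\in K}\partial_i\bar h\le\bar h(K)$. As $\partial_i\bar h$ is independent of the event $i\in K$, the Efron--Stein inequality yields
\begin{equation}\label{eq:hbar}
\Var\bar h(K)\le\frac1C\Bigl(1-\frac1C\Bigr)\sum_{i\in B}\E(\partial_i\bar h)^2=\frac1C\,\E\sum_{i\in K}(\partial_i\bar h)^2\le\frac gC .
\end{equation}
Given $K$, the variable $h_1$ is the rank of a $1/C$-sample of a matroid, so Lemma~\ref{lem:poisson} applies to it. In particular $\Var h_1\le\E\bar h(K)+\Var\bar h(K)\le2g$. Also $\tau_0^2\Var b_1\le\tau_0^2\mu=\tau_0(1-\tau_0)g\le g$. Hence $\E y_1^2\le2(2g+g)=6g$.

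Now let $g\to\infty$, and let $\Pi$ be an independent Poisson process of rate one. Lemma~\ref{lem:poisson}, applied given $K$, shows that $\E\psi(y_1/\sqrt g)\le\E\psi(X)$ for
\[
X:=\frac{(1-\tau_0)\bigl(\Pi(\bar h(K))-g\bigr)-\tau_0(b_1-\mu)}{\sqrt g}.
\]
By \eqref{eq:hbar},
\[
\E\bigl(\Pi(\bar h(K))-\Pi(g)\bigr)^2=\E|\bar h(K)-g|+\E(\bar h(K)-g)^2=o(g).
\]
Up to an error tending to $0$ in $L^2$, the variable $X$ is thus the sum of the independent variables $(1-\tau_0)(\Pi(g)-g)/\sqrt g$ and $-\tau_0(b_1-\mu)/\sqrt g$.

Consider any subsequence along which $\tau_0\to\tau_*$. Since $g,\mu\to\infty$, these two variables converge in law, with their second moments, to centered Gaussians of variances $(1-\tau_*)^2$ and $\tau_*(1-\tau_*)$. Therefore $\E\psi(X)\to\E\psi(\sqrt{1-\tau_*}\,Z)$, which is at most $\E\psi(Z)$ by Jensen's inequality.
\end{proof}

Recall that now $s=\lambda/C$. For $x\in\mathbb R^C$ define
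\[
Q(x):=\max_{\emptyset\ne\Lambda\subsetneq[C]}\frac{x_\Lambda-s\,x_{[C]}}{C\sqrt{st}} .
\]
Complementing $\Lambda$ changes the sign of its term, so $Q$ is a seminorm. Cauchy--Schwarz gives $Q(x)\le\|x\|/\sqrt C$.

\begin{lemma}\label{lem:Q}
If $g\to\infty$, then $\xi:=y/\sqrt g$ satisfies $\limsup\E Q(\xi)^2\le2/\pi$.
\end{lemma}

\begin{proof}
Fix $\Gamma\ge1$. Write $\xi=\xi'+\xi''$, where $\xi'$ clips each coordinate to $[-\Gamma,\Gamma]$. By Lemma~\ref{lem:gauss},
\[
\limsup\frac{\E\|\xi''\|^2}C\le\varepsilon_\Gamma^2:=\E\bigl((|Z|-\Gamma)^+\bigr)^2 .
\]

First let $\sqrt{st}<1/(4\Gamma)$. Since $|\xi'_\Lambda-s\xi'_{[C]}|=|t\xi'_\Lambda-s\xi'_{[C]\setminus\Lambda}|\le2\Gamma Cst$, the term of $\Lambda$ in $Q(\xi)$ is at most $\frac12+\|\xi''\|/\sqrt C$.

Next let $\sqrt{st}\ge1/(4\Gamma)$. The number $z$ defined by $\P(Z>z)=s$ lies in a compact interval $I$ depending only on $\Gamma$. Put
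\[
Y:=\sup_{a\in I}\Bigl(\frac1C\sum_c(\xi_c-a)^+-\E(Z-a)^+\Bigr)^+ .
\]
For fixed $a$, the expression in the large parentheses has mean at most $o(1)$ by Lemma~\ref{lem:gauss}, and variance at most $12/C$ by Lemmas~\ref{lem:decor} and~\ref{lem:gauss}. Its positive part therefore tends to $0$ in $L^2$. The expression is $2$-Lipschitz in $a$, so approximation on finite grids gives $Y\to0$ in $L^2$. Moreover,
\[
\frac{\xi_\Lambda}C\le sz+\frac1C\sum_c(\xi_c-z)^+\le sz+\E(Z-z)^++Y=\varphi(z)+Y .
\]
The square $[-|z|,|z|]^2$ lies in the disk of radius $\sqrt2|z|$. Comparing their Gaussian measures gives $(1-2s)^2\le1-e^{-z^2}$. Hence $e^{-z^2}\le4st$, that is, $\varphi(z)\le\sqrt{2st/\pi}$.

Since $\frac12<\sqrt{2/\pi}$, the two cases together give
\[
Q(\xi)\le\sqrt{2/\pi}+4\Gamma\Bigl(Y+\frac{|\xi_{[C]}|}C\Bigr)+\frac{\|\xi''\|}{\sqrt C}.
\]
By Lemma~\ref{lem:decor}, $\xi_{[C]}/C\to0$ in $L^2$. Thus $\limsup(\E Q(\xi)^2)^{1/2}\le\sqrt{2/\pi}+\varepsilon_\Gamma$. Let $\Gamma\to\infty$.
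\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\theta:=C^{-1/4}$ and $g':=e^{-2\theta}g$.

\medskip\noindent\textbf{1. The group ranks are nearly equal.} Concavity gives $R(e^\theta/C)\le e^\theta\bar r$ and $R(e^{-\theta}/C)\ge e^{-\theta}\bar r$. By Lemma~\ref{lem:tilt} and Markov's inequality, the event
\[
\mathcal A:=\bigl\{(e^{-\theta}-\theta)\bar r\le r_c\le(e^\theta+\theta)\bar r\ \text{ for all }c\bigr\}
\]
fails with probability at most $2Ce^{-\theta^2\bar r}$. Its complement contributes at most $2C^2\bar r\,e^{-\bar r/\sqrt C}$ to $\E\Delta$, which is $o(1)$ because $\bar r\ge C/7$. On $\mathcal A$ we have $S/S_\Lambda\le(1+o(1))/s$ uniformly in $\Lambda$, and $r_c/S\le2/C$ for large $C$.

\medskip\noindent\textbf{2. The reserve of a coalition.} The function $x\mapsto R(x)-xN$ is concave, equals $g$ at $1/C$ and vanishes at $1$. Hence $H(s,t)=R(s)-sN\ge tg$. Lemma~\ref{lem:tilt}(b) and \eqref{eq:H} then give $\E e^{\theta(tg'-h_\Lambda)}\le1$. Let $U$ be the maximum of $(tg'-h_\Lambda)^+/\lambda$ over coalitions. For $x\ge0$,
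\[
\P\Bigl(U>\frac{\log C+x}\theta\Bigr)\le\sum_{\lambda\ge2}\frac{C^\lambda}{\lambda!}\,e^{-\lambda(\log C+x)}\le e^{-x}.
\]
Thus $\E U\le(1+\log C)/\theta=o(C)$.

Put $w_c:=h_c-\tau r_c$. Then $w_{[C]}=D-\tau S=0$, and \eqref{eq:basis} gives
\[
W_\Lambda=w_\Lambda-h_\Lambda\le w_\Lambda-tg'+sCU .
\]
By \eqref{eq:Delta} and Step 1,
\begin{equation}\label{eq:reduce}
\E\Delta\le(1+o(1))\,\E\Bigl[\one_{\mathcal A}\max_\Lambda\frac{(w_\Lambda-tg')^+}s\Bigr]+o(C^2),
\end{equation}
where the maximum is over coalitions.

\medskip\noindent\textbf{3. Replacing $\tau$ by $\tau_0$.} Since $y_{[C]}=(\tau-\tau_0)S$, we have $w_c=y_c-(r_c/S)\,y_{[C]}$. Lemmas~\ref{lem:decor} and~\ref{lem:gauss} give
\begin{equation}\label{eq:wy}
\E\bigl[\one_{\mathcal A}\|w-y\|^2\bigr]\le\frac4C\,\E y_{[C]}^2\le48g .
\end{equation}

\noindent\textbf{4. Conclusion.} Along a subsequence with $g\le\sqrt C$, use $w_\Lambda/s\le C\|w\|$. By \eqref{eq:wy} and $\E\|y\|^2\le6Cg$, the expectation in \eqref{eq:reduce} is $O(C\sqrt{Cg})=o(C^2)$.

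Along a subsequence with $g>\sqrt C$, use the inequality $(x-a)^+\le x^2/(4a)$, valid for $a>0$. As $w_{[C]}=0$, it gives
\[
\frac{(w_\Lambda-tg')^+}s\le\frac{w_\Lambda^2}{4stg'}\le\frac{C^2Q(w)^2}{4g'} .
\]
Now $Q(w)\le\sqrt g\,Q(\xi)+\|w-y\|/\sqrt C$. Lemma~\ref{lem:Q} and \eqref{eq:wy} therefore yield $\E[\one_{\mathcal A}Q(w)^2]\le(2/\pi+o(1))g$. Since $g'/g\to1$, \eqref{eq:reduce} gives $\E\Delta\le(\frac1{2\pi}+o(1))C^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

(a) Suppose that $p_1>q$, and let $\Lambda=[C]\setminus\{1\}$. Take $\mathcal P(ak,a'k,k)$ for fixed positive integers $a$ and $a'>1/\min_cp_c$, and let $k\to\infty$. With probability tending to $1$, every group has at least $k$ pool agents. Then $D_\Lambda=(C-2)k$ and $D=(C-1)k$. By \eqref{eq:Delta}, $\Delta\ge D_\Lambda S/S_\Lambda-D$. The law of large numbers gives, with probability tending to $1$,
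\[
\frac\Delta k\ge(C-2)\,\frac{C+a}{C-1+a(1-p_1)}-(C-1)-o(1).
\]
As $a\to\infty$, the constant on the right tends to $(C-2)/(1-p_1)-(C-1)$, which is positive because $p_1>q$. Fix a large $a$. Since $N=(a+1)k$, we get $\E\Delta=\Omega(N)$.

\medskip
(b) In $\mathcal P(n,n,1)$ the optimum is $n+1$, and every allocation has $x_1\le n_1+1$. An equitable allocation therefore loses at least $(n-Cn_1-C)^+$ resources. If $m_1>n_1+2$, a proportionally fair allocation has size at most
\[
\frac{2n(n_1+1)}{n_1+m_1}=n-\frac{n(m_1-n_1-2)}{n_1+m_1}\le n-\frac{m_1-n_1-2}2 .
\]
It thus loses at least $(m_1-n_1-2)^+/2$ resources. The variables $n_1$ and $m_1$ are independent binomials with parameters $n$ and $1/C$. By the central limit theorem, both lower bounds have expectation $\Omega(\sqrt n)$.\qed

\end{document}
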